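# On the scope and cost of the uniform bounding method for Lagrange distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The uniform bounding method generates the size of a Galton-Watson process with $k$ ancestors by rejection from one bound that is valid for a whole family of offspring laws of mean at most one. For every family that is closed downward in the stochastic order, we determine the least expected number of iterations up to absolute constants. The method applies to such a family if and only if the probability of having no children is bounded away from zero and the laws are stochastically dominated by one integrable random variable. For an arbitrary family, the least cost is either infinite for all $k$, or finite for all $k$ and $o(k)$. We also show that when only the possible numbers of children are prescribed, the answer depends on their additive structure.

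## 1. Uniform bounds for Lagrange distributions.

This note asks which families of generalized Lagrange probability distributions (GLPD) can be served by a single rejection bound, and at what cost.

An *offspring law* is a generating function $f(s)=Es^X$, where $X$ is a nonnegative integer random variable with $f(0)>0$ and $EX\le1$. The $(f,s^k)$ GLPD of Consul and Shenton (1972) is the law of the total size $N$ of a Galton-Watson process with offspring law $f$ and $k\ge1$ ancestors. Let $S_n=X_1+\cdots+X_n$ be a sum of independent copies of $X$. Then $N$ is distributed as the first $n$ with $S_n=n-k$, and (Dwass, 1969)

$$P\{N=n\}=\frac kn\,P\{S_n=n-k\},\qquad n\ge k.\tag{1}$$

For a nonempty family $\mathcal F$ of offspring laws, put

$$q_{k,n}=\sup_{f\in\mathcal F}P\{N=n\},\qquad C_k=\sum_{n\ge k}q_{k,n}.$$

The expected number of iterations in a rejection algorithm is the total mass of the dominating sequence. Thus $C_k$ is the least cost attainable with a bound that does not depend upon $f$. We say that the uniform bounding method *applies* when $C_k<\infty$.

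Devroye (1992) introduced the method. He observed that it fails for the Poisson distributions themselves, and that nevertheless $C_k=O(\sqrt k)$ when $\mathcal F$ consists of Poisson laws, binomial laws with at least two trials, or negative binomial laws. His proof maximizes an explicit formula in each case, and does not reveal which feature of these families matters.

Our main answer is in terms of the numbers

$$t_d=\sup_{f\in\mathcal F}P\{X\ge d\},\qquad 
\Gamma_k=\sqrt k\,\log\frac1{1-t_1}+\sum_{d=1}^\infty\min\left(kt_d,\sqrt{kt_d}\right).$$

Call $\mathcal F$ *monotone* if it contains every law that is stochastically smaller than one of its members. Families defined by upper bounds on moments or on tails are of this kind. In sections 3 and 4 we prove that for every monotone family and every $k$,

$$1+\frac{\Gamma_k}{210}\ \le\ C_k\ \le\ 1+6\,\Gamma_k .\tag{2}$$

The upper bound holds for all families and comes with an explicit algorithm. As an example, the family with $f(0)\ge1/4$ and $EX^2\le2$ has cost of exact order $\sqrt k\log k$.

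The last two sections deal with families that need not be monotone. We show that finiteness of $C_k$ does not depend upon $k$, and that it implies $C_k=o(k)$. We then take all offspring laws on $\{0\}\cup D$, where $D\subseteq\{2,3,\dots\}$. The method applies if, for some $c<\log2$ and all large $x$, the set $D$ has at most $x^{c/\log\log x}$ elements up to $x$. It fails for a set with at most $x^{(1+o(1))/\log\log x}$ such elements. We do not determine the best constant in the exponent.

In information theory, sums such as $C_k$ are named after Shtarkov (1987). For an i.i.d. sample from a family of laws, Boucheron, Garivier and Gassiat (2009, Proposition 5) showed that the sum is finite exactly when $\sum_d\sup_fP\{X=d\}<\infty$. We will see that this condition is neither necessary nor sufficient for Lagrange families. Acharya, Jafarpour, Orlitsky and Suresh (2014) estimated the sum for Poissonized samples, under upper bounds on the point probabilities, by a product of factors $1+\Theta(\min(\lambda,\sqrt\lambda))$. The same function occurs in (2), where it is summed, and applied to tails.

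We measure cost by iterations only. As in Devroye's algorithm, each iteration evaluates one probability $P\{N=n\}$. Generators based on other principles, such as the first-passage sampler of Bodini and Durand (2026), are not subject to our lower bounds.

## 2. The family of all offspring laws.

Write $b(n,r,p)=\binom nr p^r(1-p)^{n-r}$. For $0<r<n$ we have $b(n,r,p)\le b(n,r,r/n)$ and

$$\sqrt{\frac n{8r(n-r)}}\ \le\ b(n,r,r/n)\ \le\ \sqrt{\frac n{2\pi r(n-r)}}\tag{3}$$

(MacWilliams and Sloane, 1977, chapter 10, Lemma 7). We also use the standard bounds $b(n,r,1/2)\le1/\sqrt n$ and $b(n,1,1/n)\ge1/e$. Next,

$$|1-p+pe^{i\theta}|\le \exp\left(-2p(1-p)\theta^2/\pi^2\right),\qquad|\theta|\le\pi.$$

Fourier inversion and $|p(e^{i\theta}-1)|\le p|\theta|$ therefore give, for $0<p<1$ and all $r$,

$$b(n,r,p)\le\sqrt{\frac{\pi}{8np(1-p)}},\qquad |b(n+1,r,p)-b(n,r,p)|\le\frac1{n(1-p)}.\tag{4}$$

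From here on, $p=1-f(0)$ and $n=k+j$ with $j\ge1$. If $p=0$, then $N=k$, so we assume $p>0$ when proving upper bounds. Let $R$ be the number of nonzero terms in $S_n$. Let $Y_1,Y_2,\dots$ be i.i.d. with the law of $X$ given $X>0$, and set $T_r=Y_1+\cdots+Y_r$.

**PROPERTY 1.** *We have*
$$P\{S_n=j,\ R=r\}=b(n,r,p)\,P\{T_r=j\}.$$
*The events $\{T_r=j\}$ are disjoint, and they are empty unless $1\le r\le j$.*

PROOF. Condition on the positions of the nonzero terms, and note that $T_r$ increases by at least one at each step. □

**PROPERTY 2.** *For the family of all offspring laws and $n>k$,*
$$q_{k,n}=\frac kn\left(1-\frac1n\right)^{n-1},$$
*so that $C_k=\infty$. For any family with $\varepsilon\le f(0)\le1-\varepsilon$, where $\varepsilon>0$,*
$$C_k\le1+\sqrt{\frac{\pi k}{2\varepsilon(1-\varepsilon)}}.$$

PROOF. By Property 1, $P\{S_n=j\}\le\max_{0<r<n}b(n,r,p)$. Write $b(n,r,r/n)=c_rc_{n-r}/c_n$, where $c_r=r^r/r!$. The ratio $c_{r+1}/c_r=(1+1/r)^r$ increases, so $b(n,r,r/n)$ is log-convex in $r$. Its maximum over $0<r<n$ is thus its common value $(1-1/n)^{n-1}$ at $r=1$ and $r=n-1$. This bound is attained by $f(s)=1-1/n+s^j/n$.

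For the second part, use (1), the first inequality of (4), and $\sum_{n>k}n^{-3/2}\le2/\sqrt k$. □

The first part is an elementary relative of the $1/e$ inequalities of Fox, Kwan and Sauermann (2021). Up to its constant, the second also follows from the concentration inequality of Rogozin (1961). The difficulty lies with laws for which $f(0)$ is near zero or one.

## 3. A bound in terms of the tails.

For real $x>0$, put $t(x)=t_{\lceil x\rceil}$ and

$$h_1(x)=\frac32\int_0^1\min\left(u^{-1/2},\ k\,t(xu)\,u^{1/2}\right)du,$$

$$h_2(x)=\frac{2kt_1}{(k+x)\sqrt{\max\big(k,\ (1-t_1)(k+x)\big)}}.$$

Both functions are nonincreasing.

**PROPERTY 3.** *For every family and all $k,j\ge1$,*
$$q_{k,k+j}\le h_1(j)+h_2(j).$$
*Furthermore, $\int_0^\infty(h_1+h_2)\le6\Gamma_k$, and hence $C_k\le1+6\Gamma_k$.*

PROOF. Consider first the event $A=\{S_n=j,\ R\le n/2\}$. For $x>0$, let $R(x)$ be the number of $i\le n$ with $X_i\ge x$. When $S_n=j$,

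$$\int_0^1R(ju)\,du=1,\qquad 0\le R(ju)\le\min(R,1/u).$$

Among functions with values in $[0,R]$ and integral one, the integral against $\sqrt u$ is smallest for the function that equals $R$ on $[0,1/R]$. Hence $\int_0^1\sqrt u\,R(ju)\,du\ge\frac23R^{-1/2}$ on $A$, and

$$P\{A\}\le\frac32\int_0^1\sqrt u\ E\left\{\sqrt R\,R(ju)\,1_A\right\}du.\tag{5}$$

We bound the expected value in two ways. By (3), $\sqrt r\,b(n,r,p)\le1$ for $r\le n/2$. Property 1 gives $E\{\sqrt R\,1_A\}\le1$, so the expected value in (5) is at most $1/u$.

Next, the nonzero terms are exchangeable, and $r\,b(n,r,p)=np\,b(n-1,r-1,p)$. Therefore

$$E\left\{\sqrt R\,R(x)1_A\right\}=np\sum_{1\le r\le n/2}\sqrt r\,b(n-1,r-1,p)\,P\{Y_1\ge x,\ T_r=j\}.$$

The factor $\sqrt r\,b(n-1,r-1,p)$ is at most one. This is clear for $r=1$. For $2\le r\le n/2$, (3) bounds its square by

$$\frac{r(n-1)}{2\pi(r-1)(n-r)}\le\frac2\pi .$$

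The events in the sum are disjoint, so the expected value is at most $np\,P\{Y_1\ge x\}=nP\{X\ge x\}\le n\,t(x)$. Inserting both bounds in (5) yields $(k/n)P\{A\}\le h_1(j)$.

For the remaining values $n/2<r\le n-k$, we claim that

$$b(n,r,p)\le\frac{2p}{\sqrt{\max(k,\ n(1-p))}}.\tag{6}$$

If $p\le1/2$, then

$$b(n,r,p)=b(n,r,1/2)\,(2p)^{2r-n}\,\big(4p(1-p)\big)^{n-r}\le\frac{2p}{\sqrt n}.$$

If $p>1/2$, then (3) gives $b(n,r,p)\le1/\sqrt k$, and (4) gives $b(n,r,p)\le1/\sqrt{n(1-p)}$. This proves (6). Since $p\le t_1$, Property 1 shows that $(k/n)P\{S_n=j,\ R>n/2\}\le h_2(j)$. The first assertion follows from (1).

For the integrals, we may assume $\Gamma_k<\infty$. Define

$$\varphi(y)=\int_0^1\min\left(u^{-3/2},\,yu^{-1/2}\right)du=
\begin{cases}2y,&0\le y\le1,\\ 4\sqrt y-2,&y>1.\end{cases}$$

Fubini's theorem and the substitution $z=xu$ give

$$H_1:=\int_0^\infty h_1=\frac32\sum_{d\ge1}\varphi(kt_d)\le6\sum_{d\ge1}\min\left(kt_d,\sqrt{kt_d}\right).$$

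Put $\lambda=\log(1/(1-t_1))$. Splitting the range at $k+x=k/(1-t_1)$, and using $t_1\le\min(1,\lambda)$, we get

$$H_2:=\int_0^\infty h_2=2t_1\sqrt k\,(\lambda+2)\le6\lambda\sqrt k .$$

Finally, $q_{k,k}\le1$, and monotonicity of $h_1+h_2$ gives $C_k\le1+H_1+H_2$. □

Assume $\Gamma_k<\infty$. Set $h=h_1+h_2$ on $(0,\infty)$, and $h(0)=1$. The substitution $z=xu$ exhibits $h_1$ as a mixture over $d$, and the other steps below are inversions.

```
The uniform bounding method based on Property 3.

repeat
  generate independent U, V, W uniform on [0,1]
  choose a case with probabilities proportional to 1, H1, H2
    case 0: Z ← 0
    case 1: generate d with probabilities proportional to φ(k t_d)
            y ← k t_d,  v ← V φ(y)
            if v ≤ 2√y then u ← (v/(2y))² else u ← 1/(2√y − v/2)²
            Z ← (d − U)/u
    case 2: v ← V(λ + 2)
            if v ≤ λ then Z ← k exp(v) − k else Z ← k exp(λ)/U² − k
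until W h(Z) ≤ P{N = k + ⌈Z⌉}
return k + ⌈Z⌉
```

Since $h(Z)\ge h(\lceil Z\rceil)$, an iteration returns $n$ with probability $P\{N=n\}/(1+H_1+H_2)$. The algorithm is thus exact, and needs at most $1+6\Gamma_k$ iterations on the average.

## 4. Monotone families.

**PROPERTY 4.** *If $\mathcal F$ is monotone, then $C_k\ge1+\Gamma_k/210$ for all $k$.*

PROOF. The family contains $f\equiv1$, so $q_{k,k}=1$. Put $Q=C_k-1$. Markov's inequality gives $t_d\le1/d$. By monotonicity, $\mathcal F$ contains every law on $\{0,\dots,d\}$ with $P\{X>0\}<t_d$. We use three kinds of such laws.

Take first $d$ with $0<kt_d<1$, and let $n=k+d$. Let $X=d$ with probability $p=t_d/2$, and $X=0$ otherwise. Then $np\le1$, and

$$q_{k,k+d}\ge kp(1-p)^{n-1}\ge\frac{kt_d}{2e}.$$

Thus

$$\sum_{d:\,kt_d<1}kt_d\le2eQ.\tag{7}$$

Next, let $i$ range over $1,4,16,\dots$, and let $d_i$ be the number of $d\ge1$ with $kt_d\ge i$. Suppose that $1\le j\le id_i$, and write $d=d_i$. Then $j\le kt_dd\le k$, so $n=k+j\le2k$. Write $j=ad+a'$ with $0\le a<i$ and $1\le a'\le d$.

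Attach the value $a'$ to an outcome of probability $1/n$, the value $d$ to a second outcome of probability $a/n$, and the value zero to the rest. This law is in $\mathcal F$ because $(a+1)/n<i/k\le t_d$. We have $S_n=j$ whenever the first outcome occurs once and the second $a$ times. Since $a<n-1$, (3) gives

$$q_{k,k+j}\ge\frac12\,b\!\left(n,1,\frac1n\right)b\!\left(n-1,a,\frac a{n-1}\right)\ge\frac1{2e\sqrt{8i}}\ge\frac1{16\sqrt i}.$$

(The last binomial factor is one when $a=0$.) For fixed $j$, the sum of $i^{-1/2}$ over those $i$ with $j\le id_i$ is at most twice its largest term, and so at most $32\,q_{k,k+j}$. Summing over $j$ gives $\sum_i\sqrt i\,d_i\le32Q$. Each $y\ge1$ satisfies $\sqrt y\le2\sum_{i\le y}\sqrt i$, and therefore

$$\sum_{d:\,kt_d\ge1}\sqrt{kt_d}\le2\sum_i\sqrt i\,d_i\le64Q.\tag{8}$$

By (7) and (8), the series in $\Gamma_k$ is at most $70Q$.

It remains to bound the logarithmic term. If $t_1\le3/4$, it is at most $2t_1\sqrt k\le2\min(kt_1,\sqrt{kt_1})\le140Q$. Otherwise, put $\varepsilon=1-t_1<1/4$, reading $1/\varepsilon=\infty$ if $\varepsilon=0$. For $k<n<k/\varepsilon$, the Bernoulli law with parameter $j/n=1-k/n$ is in $\mathcal F$. By (3), $q_{k,n}\ge\sqrt{k/8}\,/n$. Hence

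$$Q\ge\sqrt{\frac k8}\,\log\frac{k}{\varepsilon(k+1)}\ge\sqrt{\frac k8}\,\log\frac1{2\varepsilon}\ge\frac{\sqrt k}6\log\frac1\varepsilon.$$

In both cases, $\Gamma_k\le210Q$. □

**PROPERTY 5.** *Let $\mathcal F$ be monotone. The uniform bounding method applies if and only if $t_1<1$ and $\sum_dt_d<\infty$. We have $C_k=O(\sqrt k)$ if and only if $t_1<1$ and $\sum_d\sqrt{t_d}<\infty$.*

PROOF. Use (2). For $d>k$, the $d$-th term of the series in $\Gamma_k$ is $kt_d$. Also, $\min(\sqrt k\,t_d,\sqrt{t_d})$ increases to $\sqrt{t_d}$ as $k\to\infty$. □

The condition $\sum_d t_d<\infty$ says precisely that one integrable random variable dominates all members of $\mathcal F$ stochastically. Here are some examples.

**A. THE CLASSICAL FAMILIES.** Take together all Poisson laws, binomial laws with at least two trials, and negative binomial laws with shape parameter at least one, each of mean at most one. They satisfy $f(0)\ge1/4$ and $f(3/2)\le2$, so $t_d\le\min(3/4,\ 2(2/3)^d)$. Property 3 recovers the order $\sqrt k$ of Devroye (1992), with a larger constant, from these two inequalities alone.

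**B. MOMENT FAMILIES.** Let $\psi$ be nondecreasing, with $\psi(0)=0$ and $\psi(d)\ge d$. Fix $M>0$ and $0<\varepsilon<1$. The offspring laws with $f(0)\ge\varepsilon$ and $E\psi(X)\le M$ form a monotone family. Markov's inequality and the laws on $\{0,d\}$ show that

$$t_d=\min\big(1-\varepsilon,\ 1/d,\ M/\psi(d)\big).$$

The method thus applies if and only if $\sum_d1/\psi(d)<\infty$. For $\psi(d)=d\log^\beta(ed)$, $\beta\ge0$, this means $\beta>1$. For $\psi(d)=d^\alpha$, (2) gives, as $k\to\infty$,

$$C_k=\begin{cases}\Theta(k^{1/\alpha}),&1<\alpha<2,\\ \Theta(\sqrt k\,\log k),&\alpha=2,\\ \Theta(\sqrt k),&\alpha>2.\end{cases}$$

**C. A FAMILY THAT IS NOT MONOTONE.** For the family of all offspring laws with $f(0)=1/2$, we have $t_d\ge\sup_fP\{X=d\}\ge1/(2d)$. Thus $\Gamma_k=\infty$, and the offspring laws themselves have no summable bound. Yet $C_k=O(\sqrt k)$ by Property 2. Monotonicity cannot be dropped from Property 4.

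## 5. Arbitrary families.

An $(f,s^k)$ variate can be obtained as a sum of $k$ independent $(f,s)$ variates, at a cost of $kC_1$ iterations. For large $k$, the direct method does better whenever it applies.

**PROPERTY 6.** *For every family, either $C_k=\infty$ for all $k$, or $C_k<\infty$ for all $k$ and $C_k=o(k)$.*

PROOF. If $N\le L$, then one of $X_1,\dots,X_L$ is zero, so $P\{N\le L\}\le Lf(0)$. When $\inf_{\mathcal F} f(0)=0$, this gives $\sum_{n>L}q_{k,n}\ge1$ for every $L$, and $C_k=\infty$ for all $k$.

Assume therefore that $f(0)\ge\varepsilon>0$ throughout $\mathcal F$. Put $\rho_k(j)=\sup_fP\{S_{k+j}=j\}$, so that

$$\frac{C_k}k=\frac{q_{k,k}}k+\sum_{j\ge1}\frac{\rho_k(j)}{k+j}.\tag{9}$$

Property 1 and the second inequality of (4) give

$$|\rho_k(j)-\rho_1(j)|\le\frac k{\varepsilon j}.\tag{10}$$

For each $k$, then, $C_k$ is finite if and only if $\sum_j\rho_1(j)/j<\infty$. Suppose that this series converges. Fix $0<\delta<1$ and an integer $L\ge1$, and let $k\to\infty$.

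The terms of (9) with $j\le\delta k$ contribute at most $\delta$. By (10), those with $j>k/\delta$ contribute at most

$$\sum_{j>k/\delta}\left(\frac{\rho_1(j)}j+\frac k{\varepsilon j(j+1)}\right)\le o(1)+\frac\delta\varepsilon.$$

Now let $\delta k<j\le k/\delta$, with $k$ so large that $\delta k\ge2L$. For $L<r\le j$, both $r$ and $k+j-r$ are at least $L$, and (3) gives $b(k+j,r,p)\le L^{-1/2}$. For $r\le L$,

$$\frac{b(k+j,r,p)}{b(1+j,r,p)}\le\left(\frac{k+j}{j/2}\right)^r\le\left(\frac4\delta\right)^L.$$

By Property 1, $\rho_k(j)\le L^{-1/2}+(4/\delta)^L\rho_1(j)$. These terms of (9) thus contribute at most $1/(\delta\sqrt L)+o(1)$. Altogether,

$$\limsup_{k\to\infty}\frac{C_k}k\le\delta+\frac\delta\varepsilon+\frac1{\delta\sqrt L}.$$

Let $L\to\infty$, and then $\delta\to0$. □

**THE RATE CANNOT BE IMPROVED.** Let $\tau_d\le1/(2d)$ be positive, nonincreasing and summable. The offspring laws with $P\{X\ge d\}\le\tau_d$ for all $d\ge1$ form a monotone family with $t_d=\tau_d$. By (2),

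$$\frac k{210}\sum_{d>k}\tau_d\le C_k<\infty,$$

and the sum on the left can tend to zero arbitrarily slowly.

## 6. Families with a prescribed support.

Let $D\subseteq\{2,3,\dots\}$ be nonempty, and let $\mathcal F_D$ be the family of all offspring laws on $\{0\}\cup D$. Its members have $p\le1/2$. If $D$ is infinite, then $t_d=1/d$ infinitely often. Since $t_d$ is nonincreasing, $\sum_d t_d=\infty$, and Property 3 gives no information. What matters now is how many elements of $D$ it takes to build a typical integer.

**PROPERTY 7.** *If $j\ge1$ is a sum of $r$ elements of $D$, repetitions allowed, then for the family $\mathcal F_D$,*
$$q_{k,k+j}\ge\frac k{k+j}\,e^{-r}.$$

PROOF. Attach each summand to an outcome of its own, of probability $1/n$, and let $X=0$ otherwise. Then $EX=j/n<1$. In $n$ trials, each of the $r$ outcomes occurs exactly once with probability $\prod_{i=0}^{r-1}b(n-i,1,1/(n-i))\ge e^{-r}$. □

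**THE SQUARES.** Take $D=\{4,9,16,\dots\}$. Since $P\{X=d\}\le1/d$, uniform bounding works for the offspring laws themselves. By the four-square theorem, however, every positive multiple of four is a sum of at most four elements of $D$. Property 7 shows that $C_k=\infty$.

Sets far thinner than the squares can defeat the method. Let $D(x)$ be the number of elements of $D$ not exceeding $x$, and put

$$\gamma(D)=\limsup_{x\to\infty}\frac{\log D(x)\,\log\log x}{\log x}.$$

**PROPERTY 8.** *If $\gamma(D)<\log2$, then the uniform bounding method applies to $\mathcal F_D$ for every $k$. There is a set $D$ with $\gamma(D)\le1$ for which it applies for no $k$.*

The first part uses a thinning device found in Fox, Kwan and Sauermann (2021, proof of Proposition 1.9), and the dissociated-set argument of inverse Littlewood-Offord theory (Tao and Vu, 2009). It also uses the inequality of Erdős (1945): a uniformly random subset of $K$ given positive numbers has any prescribed sum with probability at most $\binom K{\lfloor K/2\rfloor}2^{-K}\le K^{-1/2}$.

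PROOF. By Property 6, we may take $k=1$. Suppose that $\gamma=\gamma(D)<\log2$, and choose $\beta$ with $\beta\log2>1$ and $\beta\gamma<1$. For a large integer $\ell$, put

$$x=2^\ell,\qquad K=\ell^3,\qquad r=\lceil\beta\log\ell\rceil.$$

Let $E_\ell$ be the set of integer combinations of at most $r$ elements of $D\cap[1,2x]$, with coefficients in $[-K,K]$. This set does not depend upon $f$, and

$$|E_\ell|\le\big((2K+1)D(2x)\big)^r\le x^{\beta\gamma+o(1)}.$$

We claim that

$$\rho_1(j)\le\max\left(K^{-1/2},\,2^{-r}\right)\qquad\text{for }x\le j<2x,\ j\notin E_\ell.\tag{11}$$

Fix $f\in\mathcal F_D$ and let $n=j+1$. Since $p\le1/2$, we can write $X_i=\xi_iX_i'$. Here all variables are independent, the $\xi_i$ are fair bits, and $X_i'$ equals $d\in D$ with probability $2P\{X=d\}$ and is zero otherwise. Condition on the $X_i'$, and let $I=\{i\le n:0<X_i'\le2x\}$. The event $S_n=j$ implies

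$$\sum_{i\in I}\xi_iX_i'=j.\tag{12}$$

Call $B\subseteq I$ *dissociated* if the $2^{|B|}$ subset sums of $(X_i')_{i\in B}$ are distinct. There are three cases.

- If $|I|>K$, then (12) has probability at most $K^{-1/2}$ by Erdős's inequality.
- If $I$ has a dissociated subset of size $r$, condition on the bits outside it. At most one choice of the remaining bits satisfies (12), so its probability is at most $2^{-r}$.
- Otherwise, $|I|\le K$, and a maximal dissociated subset $B$ has fewer than $r$ elements. Adding any other index $i$ to $B$ creates two equal subset sums, exactly one of which involves $i$. Hence every $X_i'$, $i\in I$, is a combination of the values indexed by $B$ with coefficients in $\{-1,0,1\}$. The left side of (12) then lies in $E_\ell$, and (12) is impossible.

This proves (11). Consequently,

$$\sum_{x\le j<2x}\frac{\rho_1(j)}j\le2^{-\ell(1-\beta\gamma+o(1))}+\ell^{-3/2}+\ell^{-\beta\log2}.$$

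The right side is summable in $\ell$, so $C_1<\infty$.

For the second part, let $\ell\ge3$, $r_\ell=\lceil\log\ell\rceil$ and $w_\ell=\lceil2^{\ell/r_\ell}\rceil$. Define

$$D_\ell=\left\{2^\ell+aw_\ell^{\,i}:\ 0\le a<w_\ell,\ 0\le i<r_\ell\right\},\qquad D=\bigcup_{\ell\ge3}D_\ell,$$

where $a$ and $i$ are integers. The elements of $D_\ell$ are at least $2^\ell$, and $\ell/\log\ell$ increases for $\ell\ge3$. With $L=\lfloor\log_2x\rfloor\ge3$, we get

$$D(x)\le\sum_{\ell=3}^Lr_\ell w_\ell\le2L^2\,2^{L/\log L},$$

so $\gamma(D)\le1$.

If $r_\ell2^\ell\le j<(r_\ell+1)2^\ell$, then $j-r_\ell2^\ell$ can be written with $r_\ell$ digits in base $w_\ell$. Thus $j$ is a sum of $r_\ell$ elements of $D_\ell$. These ranges of $j$ are disjoint, and Property 7 yields

$$C_1\ge\sum_{\ell\ge3}\frac{e^{-r_\ell}}{r_\ell+1}\ge\sum_{\ell\ge3}\frac1{e\,\ell\,(2+\log\ell)}=\infty.\qquad\square$$

**POWERS OF TWO.** If $D=\{2,4,8,\dots\}$, or more generally if all elements of $D$ have their prime factors in a fixed finite set, then $D(x)$ is at most a power of $\log x$ for large $x$. Hence $\gamma(D)=0$, and a single rejection bound serves all of $\mathcal F_D$.

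**THE CRITICAL CONSTANT.** Let $\gamma^*$ be the infimum of $\gamma(D)$ over the sets for which the method fails. Property 8 shows that $\log2\le\gamma^*\le1$. The gap is that between $2^{-r}$ in (11) and $e^{-r}$ in Property 7. We conjecture, but have not proved, that $\gamma^*=1$.
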